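# Saving One Dimension on the Tree-Width Bound for Optimal Embeddings is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual of Fiedler's absolute algebraic connectivity asks for an embedding of a connected graph that has maximum variance subject to all edges having length at most one. Göring, Helmberg and Wappler showed that any optimal embedding can be folded, along a tree-decomposition of minimum width, into an optimal embedding of dimension at most $tw(G)+1$. We prove a matching computational lower bound. For every fixed $0<\varepsilon<1$ it is NP-hard to distinguish graphs having an optimal embedding of dimension at most $tw(G)^\varepsilon$ from graphs all of whose optimal embeddings need at least $tw(G)+1$ dimensions. Optimality is meant exactly and the tree-width is not fixed. The graphs are simple and unweighted, and the hardness persists if a tree-decomposition of minimum width, optimal edge weights and an optimal embedding are supplied. The proof realizes systems of norm equations as embedding problems while controlling both dimension and tree-width exactly.

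**Keywords:** spectral graph theory, semidefinite programming, embedding, tree-width, rank minimization, hardness of approximation

**MSC 2020:** 05C50; 90C22, 68Q17, 05C62

## 1 Introduction

Let $G=(N,E)$ be a connected simple graph on $n\ge2$ nodes. For edge weights $w\ge 0$ let $L_w$ denote the weighted Laplacian. Fiedler [7] called the largest value of $\lambda_2(L_w)$ over all weightings of total weight $|E|$ the *absolute algebraic connectivity* of $G$. The dual problem spreads the nodes around their barycenter as far as edges of length at most one permit [10]. It also arises for fastest mixing Markov processes and in maximum variance unfolding [17], where solutions of small dimension are wanted. We write $d(G)$ for the least dimension of an optimal embedding.

Göring, Helmberg and Wappler [10] proved $d(G)\le tw(G)+1$ by an algorithm that flattens a given optimal embedding along a given tree-decomposition. They exhibited graphs attaining the bound, as well as graphs for which it is far too large. A weighted, minor monotone version of $d(G)$ is studied in [11, 9]. Since the bound can be so far off, one may hope for an efficient method that does better at least when much flatter optimal embeddings exist.

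We show that, unless P = NP, no polynomial time method can certify the saving of a single dimension on all graphs with $d(G)\le tw(G)^\varepsilon$, for any fixed $0<\varepsilon<1$ (Th. 2 and Cor. 3). This holds even if the method receives the same input as the algorithm of [10].

The closest earlier result is due to Farhadi, Louis, Singh and Tetali [6]. They encode Partition in the question whether a star with node weights, written in binary, attains its maximum variance on a line. This separates dimensions one and two in the weighted problem. For positive semidefinite matrix completion, NP-hardness is known for every fixed rank $r\ge2$ [5], for rank $r$ against $2r$ when $r\ge6$ [14], and for rank $r$ against $2^{(1-o(1))r/2}$ when $r$ is a large constant, see [2]. Dai and Lim [4] prove hardness of rank constrained semidefinite programming below the Barvinok–Pataki bound. Guruswami, Ren and Tang [13] use pseudo-moment matrices to obtain rank gaps in linear spaces of matrices.

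A large rank gap is not enough for our purpose. The negative instances must meet the tree-width bound exactly, so a prescribed family of vectors has to be linearly independent in *every* solution, while in positive instances it may collapse almost completely. Moreover, all constraints must be expressed by an unweighted graph without raising the tree-width by even one.

Several ingredients have precedents. Eliminating nodes of degree two from a matrix with one negative eigenvalue is familiar from the Colin de Verdière number [15]. Bhardwaj, Chen and Narayanan [1] place a prescribed system in the kernel of a dual slack matrix for the Max-Cut relaxation. Three vectors that cannot balance on a line appear in [10, Ex. 8]. The recursive structure of singular moment matrices is classical [3, 12], and encoding NP-hard problems in sparse polynomials of exponential degree goes back to Plaisted [16].

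Section 2 states the results and introduces norm systems. In Section 3 we turn norm systems into graphs. Section 4 provides tools for forcing linear independence, and Section 5 combines them into the reduction.

The vector of all ones is $e$, the coordinate vectors are $\delta_v$, and $E_{uv}=(\delta_u-\delta_v)(\delta_u-\delta_v)^T$, so that $L_w=\sum_{ij\in E}w_{ij}E_{ij}$. We write $X\succeq Y$ if $X-Y$ is positive semidefinite. The dimension of a family of vectors is that of its linear span.

## 2 Minimal Dimension and Main Results

An *optimal embedding* of $G$ is an optimal solution of

$$
\max\Big\{\sum_{i\in N}\|v_i\|^2:\ v_i\in\mathbb R^n,\ \sum_{i\in N}v_i=0,\ \|v_i-v_j\|\le1\ \ (ij\in E)\Big\}. \tag{1}
$$

Up to scaling, Fiedler's problem is

$$
\min\Big\{\sum_{ij\in E}w_{ij}:\ w\ge0,\ \lambda_2(L_w)\ge1\Big\}. \tag{2}
$$

The two values coincide [10]. We only need weak duality: feasible $v$ and $w$ satisfy

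$$
\sum_{i\in N}\|v_i\|^2\le\sum_{ij\in E}w_{ij}\|v_i-v_j\|^2\le\sum_{ij\in E}w_{ij}. \tag{3}
$$

**Theorem 1 ([10, Th. 5])** *Every connected graph satisfies $d(G)\le tw(G)+1$.*

We reduce from Max-Cut on unweighted graphs, which is NP-complete [8].

**Theorem 2 (Gap)** *Fix $0<\varepsilon<1$. From an instance of Max-Cut one can compute in polynomial time a connected simple graph $G$ such that*

$$
d(G)\le tw(G)^\varepsilon\ \text{ if the answer is yes},\qquad d(G)=tw(G)+1\ \text{ if the answer is no}.
$$

*Along with $G$ one obtains a tree-decomposition of width $tw(G)$, an integral optimal solution of (2), and the rational Gram matrix of an optimal embedding.*

The difficulty is therefore caused neither by computing the tree-width nor by solving a semidefinite program exactly.

**Corollary 3** *Fix $0<\varepsilon<1$ and assume P $\ne$ NP. Let $f\ge d(G)$ be an upper bound computed in polynomial time from $G$ and the additional data of Theorem 2. Then there are inputs with $d(G)\le tw(G)^\varepsilon$ and $f\ge tw(G)+1$. In particular, $d(G)$ cannot be approximated in polynomial time within a factor of $tw(G)^{1-\varepsilon}$.*

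Indeed, otherwise the test $f<tw(G)+1$ would decide Max-Cut. The reduction passes through the following objects.

**Definition 4** *A* norm system *$\Sigma$ consists of* core variables *$\xi_1,\dots,\xi_k$ with $k\ge1$,* guests *$z_j$ $(j\in J)$, and finitely many equations*

$$
\Big\|\alpha_tz_{j(t)}+\sum_i a_{ti}\xi_i\Big\|=\rho_t\qquad(t\in T)
$$

*with integers $\alpha_t\ge0$, $\rho_t\ge1$ and $a_{ti}$, written in unary. A* solution *assigns unit vectors of some Euclidean space to all variables so that the equations hold. If $\Sigma$ is solvable, $r(\Sigma)$ is the least dimension of $\xi_1,\dots,\xi_k$ in a solution.*

Each equation contains at most one guest, and none if $\alpha_t=0$. This restriction is what keeps the tree-width under control.

**Theorem 5 (Transfer)** *From a solvable norm system $\Sigma$ with $k$ core variables one can compute in polynomial time a connected simple graph $G$ with*

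$$
tw(G)=k+3\qquad\text{and}\qquad d(G)=r(\Sigma)+4,
$$

*together with a tree-decomposition of this width and an integral optimal solution of (2). A rational Gram matrix of a solution of $\Sigma$ can be converted in polynomial time into a rational Gram matrix of an optimal embedding.*

Thus the slack in Theorem 1 is exactly $k-r(\Sigma)$.

**Example 6** *For unit vectors, $\|3\xi_i-4\xi_j\|=5$ says that $\xi_i$ and $\xi_j$ are orthogonal. Imposing this for $i<j\le r$, where $1\le r\le k$, gives $r(\Sigma)=r$. Hence every pair of integers with $5\le d\le tw+1$ occurs as $(d(G),tw(G))$.*

## 3 The proof of the Transfer Theorem 5

We first describe graphs whose optimal embeddings can be read off from the kernel of a matrix. We then pad the norm system and construct a matrix with the required kernel.

Let $I$ be a finite set with $0\in I$ and $|I|\ge2$, and let $R\subseteq I\setminus\{0\}$. Call a symmetric matrix $A\in\mathbb Z^{I\times I}$ *suitable* if it is nonnegative, its diagonal entries are odd, and $A_{0v}>0$ for all $v$. Starting from the node set $I$, build the graph $G(A,R)$ as follows.

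- For each pair $\{u,v\}$ of distinct elements of $I$, add $A_{uv}$ new nodes, each adjacent to $u$ and $v$. These have *type* $uv$.
- Attach $(A_{vv}-1)/2$ leaves to each $v\in I$. These have type $vv$.
- Add the edges $0v$ for $v\in R$.

This graph is simple and connected.

**Lemma 7** *Let $A$ be suitable, let $w_v>0$ for $v\in R$, and suppose that $B=A-\sum_{v\in R}w_vE_{0v}$ has at most one positive eigenvalue. Call a family $(x_v)_{v\in I}$* admissible *if*

$$
\|x_v\|=1\ \ (v\in I),\qquad \|x_v-x_0\|=1\ \ (v\in R),\qquad \sum_{v\in I}B_{uv}x_v=0\ \ (u\in I).
$$

*Suppose an admissible family exists. Then the optimal embeddings of $G(A,R)$ are exactly the admissible families, extended by placing each node of type $uv$ at $x_u+x_v$. An optimal solution of (2) has weight $w_v$ on the edge $0v$, weight $2$ on the edges to the attached leaves, and weight $1$ elsewhere.*

**Proof.** Let $w$ be the stated weighting and let $\varphi\in\mathbb R^N$. For a node $o$ of type $uv$, including the case $u=v$,

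$$
(\varphi_o-\varphi_u)^2+(\varphi_o-\varphi_v)^2-\varphi_o^2=(\varphi_o-\varphi_u-\varphi_v)^2-2\varphi_u\varphi_v .
$$

Summing over all nodes $o\notin I$, each with its own type $uv$, we obtain

$$
\varphi^T(L_w-\mathrm{Id})\varphi=\sum_{o\notin I}(\varphi_o-\varphi_u-\varphi_v)^2-\varphi_I^TB\varphi_I .
$$

By the law of inertia, $L_w-\mathrm{Id}$ has at most one negative eigenvalue. Its kernel is described by $B\varphi_I=0$ and $\varphi_o=\varphi_u+\varphi_v$. As $e$ is an eigenvector for the eigenvalue $-1$, the weighting is feasible for (2) and the kernel is orthogonal to $e$.

All weights are positive. So a feasible embedding gives equality throughout (3) if and only if each of its coordinate functions lies in this kernel and all edges have length one. Under the kernel condition, the edges at a node of type $uv$ have lengths $\|x_u\|$ and $\|x_v\|$, and every element of $I$ occurs in some type. Equality therefore means that the embedding extends an admissible family. Every such extension is feasible, because the kernel is orthogonal to $e$. Since one exists, equality in (3) is attained and characterizes optimality. ■

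Let $\Sigma$ be solvable. The *padded system* $\Sigma^+$ arises in four steps.

(a) Add core variables $\xi_{k+1},\xi_{k+2}$. Put $K=\{1,\dots,k+2\}$ and add the equations $\|\xi_i\|=1$ for $i\in K$.

(b) Add a guest $z_*$ with $\|3z_*-4\xi_i\|=5$ for $i\le k$ and $\|5z_*-3\xi_{k+1}\|=4$. The last equation says $z_*^T\xi_{k+1}=\frac35$.

(c) For every guest present so far, add a *twin* guest that occurs in no equation.

(d) Add guests $z^1,z^2,z^3$ with $\|3z^l-4\xi_i\|=5$ for $l=1,2,3$ and $i\in K$.

From now on $J$ and $T$ refer to the enlarged system. Set $s_i=1$ for $i\le k$ and $s_{k+1}=s_{k+2}=2k+1$. Set $\omega_j=|J|$ for the three guests of (d), and $\omega_j=1$ for all others. A solution of $\Sigma^+$ must in addition satisfy

$$
\sum_{i\in K}s_i\xi_i=0,\qquad \sum_{j\in J}\omega_jz_j=0. \tag{4}
$$

**Lemma 8** *The least dimension of a solution of $\Sigma^+$, guests included, is $r(\Sigma)+3$. A rational Gram matrix of a solution of $\Sigma$ yields one for $\Sigma^+$ in polynomial time.*

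**Proof.** In any solution, $\xi_1,\dots,\xi_k$ have dimension at least $r(\Sigma)$, and by (b) the vector $\xi_{k+1}$ lies outside their span. The vectors $z^1,z^2,z^3$ are orthogonal to all core vectors, and (4) gives $\|z^1+z^2+z^3\|<1$. Three unit vectors on a line cannot satisfy this, so they contribute at least two further dimensions.

Conversely, take a solution of $\Sigma$ for which $\mathcal L=\operatorname{span}\{\xi_1,\dots,\xi_k\}$ has dimension $r(\Sigma)$. We work in the orthogonal sum $\mathcal L\oplus\mathbb R\oplus\mathbb R^2$. Put

$$
\bar\xi=-\frac{\xi_1+\dots+\xi_k}{2(2k+1)},\qquad \xi_{k+1}=\bar\xi+\eta,\qquad \xi_{k+2}=\bar\xi-\eta,
$$

where $\eta$ lies in the second summand and $\|\eta\|^2=1-\|\bar\xi\|^2\ge\frac{15}{16}$. Let $z^1,z^2,z^3$ be unit vectors with sum zero in the third summand.

Each original guest keeps its projection onto $\mathcal L$ and is completed to a unit vector by a multiple of $z^1$. No equation contains two guests, so all equations of $\Sigma$ still hold. Obtain $z_*$ by completing $\frac35\eta/\|\eta\|^2$ in the same way, and let each twin be the negative of its partner. This solves $\Sigma^+$.

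For the last assertion, leave the given solution unchanged. Choose $\eta$, the plane of the $z^l$, and the completion of $z_*$ in new, mutually orthogonal directions. All inner products are then rational and explicit. ■

Next we normalize the equations without changing the solutions of $\Sigma^+$. Write $a_t=(a_{ti})_{i\in K}$. Equations with $a_t=0$ hold for all unit vectors, as $\Sigma$ is solvable, and are discarded. Every remaining $a_t$ has a zero entry, so it is not a multiple of $s$. Multiply the equation by $2k+1$. By (4) we may then add to $a_t$ the integer multiple of $s$ that makes $\min_i a_{ti}/s_i$ zero. Afterwards

$$
a_t\ge0,\qquad a_t\ne0,\qquad a_{ti}=0\ \text{ for some } i\in K. \tag{5}
$$

The equations of (a) have merely been scaled. If $\alpha_t=0$, let $j(t)$ be any guest. Repeating an equation if necessary, we may assume that $k+|J|+|T|$ is odd.

Regard $\{0\},K,J,T$ as disjoint and put

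$$
S=\{0\}\cup K,\qquad R=J\cup T,\qquad I=S\cup R,\qquad \kappa=2+2\max_{t\in T}(\rho_t+\alpha_t).
$$

Define vectors in $\mathbb Z^I$ by

$$
g_i=(\kappa^2+3)\delta_i+(\kappa^2-3)\delta_0\ \ (i\in K),\qquad g_v=4\kappa\delta_v-2\kappa\delta_0\ \ (v\in R),
$$

$$
p=\sum_{i\in K}s_ig_i,\qquad q=\sum_{j\in J}\omega_jg_j,\qquad f_t=\rho_tg_t-\alpha_tg_{j(t)}-\sum_{i\in K}a_{ti}g_i\ \ (t\in T).
$$

For positive integers $\beta,\beta'$ set

$$
B=\beta'pp^T+\beta(pq^T+qp^T)-2\sum_{t\in T}f_tf_t^T,\qquad w_v=1-B_{vv}\ \ (v\in R),\qquad A=B+\sum_{v\in R}w_vE_{0v}.
$$

**Lemma 9** *One can compute polynomially bounded $\beta,\beta'$ for which the following hold.*

*(i) $B$ has exactly one positive eigenvalue, and its row space is spanned by $p$, $q$ and the $f_t$.*

*(ii) The $w_v$ are positive integers and $A$ is suitable.*

*(iii) $A_{uv}>0$ for $u\in S$ and $v\in S\cup J$, while $A_{jj'}=0$ for distinct $j,j'\in J$.*

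*(iv) For $t\in T$ the set $N_t=\{v\ne t:A_{tv}>0\}$ is a proper subset of $S\cup\{j(t)\}$.*

**Proof.** The vector $p$ is positive on $S$ and zero on $R$. The vector $q$ is positive on $J$ and zero on $T$. Within $T$, the vector $f_t$ is nonzero exactly at $t$. So these vectors are linearly independent. In terms of them, $B$ has the coefficient matrix

$$
\begin{pmatrix}\beta'&\beta\\ \beta&0\end{pmatrix}\oplus(-2\,\mathrm{Id}),
$$

which is nonsingular and has one positive eigenvalue. This proves (i).

For $v\in R$, the number $w_v=1+2\sum_t(f_t)_v^2$ is positive, odd and independent of $\beta,\beta'$. Moreover $A_{vv}=1$.

Let $t\in T$. Then $(f_t)_t=4\kappa\rho_t$, and by (5) and the choice of $\kappa$,

$$
-(f_t)_0-(f_t)_t=(\kappa^2-3)\sum_i a_{ti}-2\kappa(\rho_t+\alpha_t)\ge2\kappa-3>0 .
$$

Hence $A_{t0}=2(f_t)_t\big(-(f_t)_0-(f_t)_t\big)-1>0$. For $v\notin\{0,t\}$ we have $A_{tv}=-2(f_t)_t(f_t)_v\ge0$. This entry is nonzero only if $v=j(t)$, or if $v\in K$ and $a_{tv}>0$. Now (iv) follows from (5).

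No $f_t$ involves two guests, so $A_{jj'}=0$. For $u\in S$ and $j\in J$, the entry $A_{uj}$ is $\beta p_uq_j$ plus a term independent of $\beta,\beta'$. Choose $\beta$ so that all these entries are positive. For $u,v\in S$, the entry $A_{uv}$ is $\beta'p_up_v$ plus a term independent of $\beta'$. Choose $\beta'$ odd so that these entries are positive as well. Polynomially bounded values suffice.

It remains to check the parity of the diagonal on $S$. As $\kappa$ is even, $A_{ii}\equiv p_i\equiv s_i\equiv1\pmod 2$ for $i\in K$. Likewise $A_{00}\equiv p_0+|R|\equiv k+|J|+|T|\equiv1\pmod 2$. ■

**Proof of Theorem 5.** Let $G=G(A,R)$. Its size is polynomial. We relate families $(x_v)_{v\in I}$ to families $(y_v)_{v\ne0}$ by

$$
\sum_{u\in I}(g_v)_u\,x_u=2\sqrt3\,\kappa\,y_v\qquad(v\in I\setminus\{0\}). \tag{6}
$$

Given $x_0$, either family determines the other. Identify $y_i$ with $\xi_i$ for $i\in K$ and $y_j$ with $z_j$ for $j\in J$. By Lemma 9(i), the conditions $\sum_vB_{uv}x_v=0$ are equivalent to (4) together with

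$$
\rho_ty_t=\alpha_tz_{j(t)}+\sum_{i\in K}a_{ti}\xi_i\qquad(t\in T). \tag{7}
$$

Suppose $(x_v)$ is admissible. For $v\in R$ we have $x_v^Tx_0=\frac12$, so $y_v=(2x_v-x_0)/\sqrt3$ is a unit vector orthogonal to $x_0$. Applied to the equations of (a), relation (7) shows that each $\xi_i$ equals some $y_t$. Thus the $\xi_i$ and $z_j$ form a solution of $\Sigma^+$ orthogonal to $x_0$.

Conversely, take a solution of $\Sigma^+$ and define unit vectors $y_t$ by (7). Choose a unit vector $x_0$ orthogonal to all $y_v$. Then (6) gives

$$
x_v=\frac{x_0+\sqrt3\,y_v}{2}\ \ (v\in R),\qquad x_i=\frac{2\sqrt3\,\kappa\,\xi_i-(\kappa^2-3)x_0}{\kappa^2+3}\ \ (i\in K).
$$

This family is admissible, since $12\kappa^2+(\kappa^2-3)^2=(\kappa^2+3)^2$. Its Gram matrix is rational if that of the solution is.

In both directions the dimension of $(x_v)$ exceeds that of the solution by exactly one. Lemmas 7 and 8 give $d(G)=r(\Sigma)+4$, the optimal weights, and the assertion on Gram matrices.

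For the tree-decomposition, start with the bag $S$, which has $k+3$ elements. Attach to it the bags $S\cup\{j\}$ for $j\in J$. Attach to $S\cup\{j(t)\}$ the bag $N_t\cup\{t\}$, which has at most $k+4$ elements by Lemma 9(iv). Every pair $u,v$ with $A_{uv}>0$ now lies in a bag, and this includes the edges $0v$. Finally, for each node $o$ of type $uv$, attach $\{o,u,v\}$ to a bag containing $u$ and $v$. The width is $k+3$. By Lemma 9(iii), each $S\cup\{j\}$ is the set of branch nodes of a subdivided $K_{k+4}$, so $tw(G)=k+3$. ■

## 4 Tools for Forcing Independence

We now need norm systems in which the core vectors may be forced to be independent. Linear equations on their Gram matrix alone are of little use here. If two Gram matrices satisfy them, the line through these two meets the boundary of the semidefinite cone. The guests allow us to overcome this.

First we show how guests express linear equations. Throughout, the core vectors have norm one and the ambient space may be enlarged.

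**Observation 10 (Orthogonality)** *Let $P,Q$ be integer combinations of core vectors, and let $M$ be one plus the sum of the absolute values of their coefficients. There is a unit vector $z$ with*

$$
\|Mz-P\|=\|Mz-Q\|=\|Mz-P-Q\|=M
$$

*if and only if $P^TQ=0$.*

**Proof.** The equations say $2Mz^TY=\|Y\|^2$ for $Y=P$, $Y=Q$ and $Y=P+Q$. They imply $\|P+Q\|^2=\|P\|^2+\|Q\|^2$. Conversely, if $P^TQ=0$, complete $(P+Q)/(2M)$ to a unit vector by a component orthogonal to the core. ■

Applying this to $P+Q$ and $P-Q$, we can also demand $\|P\|=\|Q\|$.

Now let the core be partitioned into *groups*. For its Gram matrix $X$, let $X^\circ$ arise by setting all entries between different groups to zero.

**Observation 11 (Separating the Groups)** *For each core index $u$ introduce a guest $z_u$ and the equations*

$$
\begin{aligned}
\|5z_u-3\xi_u\|&=4,\\
\|5z_u-3\xi_u-3\xi_v\|&=5&&\text{for } v\ne u\text{ in the group of }u,\\
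\|3z_u-4\xi_v\|&=5&&\text{for } v\text{ in other groups.}
\end{aligned}
$$

*(i) If the core vectors of a solution are linearly dependent, then so are the vectors of some group.*

*(ii) If $X\succeq\frac12X^\circ$, then unit vectors $z_u$ satisfying the equations exist.*

**Proof.** Expanding the squares shows that the equations are equivalent to $z_u^T\xi_v=\frac35X^\circ_{uv}$ for all $u,v$. Hence $\sum_v\lambda_v\xi_v=0$ implies $X^\circ\lambda=0$, which gives (i).

For (ii), the Cauchy–Schwarz inequality and $X^\circ_{uu}=1$ yield

$$
\big(\tfrac35(X^\circ\lambda)_u\big)^2\le\tfrac9{25}\lambda^TX^\circ\lambda\le\lambda^TX\lambda=\Big\|\sum_v\lambda_v\xi_v\Big\|^2 .
$$

So $\xi_v\mapsto\frac35X^\circ_{uv}$ defines a linear functional of norm at most one on the span of the core. Complete its representing vector to a unit vector by an orthogonal component. ■

Our groups will have Toeplitz Gram matrices. For a probability measure $\mu$ on $\mathbb R/2\pi\mathbb Z$ put $\hat\mu(\nu)=\int \exp(\mathrm i\nu\theta)\,d\mu(\theta)$. We use the Carathéodory–Toeplitz theorem [12]: if $(c(a-a'))_{0\le a,a'<D}$ is real, symmetric and positive semidefinite with $c(0)=1$, then some probability measure $\mu$ satisfies $\hat\mu(a)=c(a)$ for $|a|<D$. By averaging with its reflection we take $\mu$ symmetric, so that $\hat\mu$ is real and even. We say that $\mu$ *represents* the matrix.

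**Observation 12 (Singular Toeplitz Matrices)** *Let $\mu$ be a symmetric probability measure. For integers $q\ge1$ put $Y_q=(\hat\mu((a-a')q))_{0\le a,a'<D}$.*

*(i) If $Y_q$ is singular, it has a real kernel vector $\lambda$ with $\lambda_0\ne0$ and $\sum_a\lambda_a\hat\mu(\nu-aq)=0$ for all $\nu\in\mathbb Z$.*

*(ii) If $Y_1$ is singular, then every $Y_q$ is singular.*

**Proof.** We have $\lambda^TY_q\lambda=\int|\sum_a\lambda_a\exp(-\mathrm iaq\theta)|^2d\mu$. Thus $\lambda$ is in the kernel if and only if the polynomial $\sum_a\lambda_a\zeta^a$ vanishes at $\zeta=\exp(-\mathrm iq\theta)$ for $\mu$-almost all $\theta$. Dividing by a power of $\zeta$ achieves $\lambda_0\neq0$. Multiplying by $\exp(\mathrm i\nu\theta)$ and integrating gives (i).

If $Y_1$ is singular, $\mu$ is therefore concentrated on at most $D-1$ points. Each $Y_q$ is then a sum of at most $D-1$ Hermitian matrices of rank one. ■

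## 5 The proof of the Gap Theorem 2

We arrange the groups in a cycle of levels. A dependence in one group will force a dependence on the next level, and hence on all levels. The Gram matrix must then come from a single measure on the circle, and this measure certifies a large cut.

The Max-Cut instance is a simple graph $H$ with nodes $1,\dots,h$ and $m$ edges, together with an integer $1\le m_0\le m$. The question is whether some cut has at least $m_0$ edges. Let $D\ge20m$ be an odd integer, to be fixed below, and let $L$ be least with $2^L>D^{h+1}$. The set

$$
\mathcal F=\{D^j\pm D^i:\ ij\in E(H),\ i<j\}
$$

consists of $2m$ distinct positive multiples of $D$, all smaller than $2^L$. Put

$$
F(\theta)=\sum_{\nu\in\mathcal F}\cos\nu\theta=2\sum_{ij\in E(H)}\cos(D^i\theta)\cos(D^j\theta),\qquad \tau=2(m-2m_0+1).
$$

Note that $|\tau|<2m=F(0)$.

**Lemma 13** *If the answer is no, then $F(\theta)>\tau$ for all $\theta$. If the answer is yes, then $F(\theta^*)\le\tau$ for some $\theta^*$ with $(2^L-1)\theta^*\in2\pi\mathbb Z$.*

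**Proof.** The multilinear function $\sum_{ij\in E(H)}\sigma_i\sigma_j$ attains its minimum over $[-1,1]^h$ at a sign vector. There its value is $m$ minus twice the size of the corresponding cut. If the answer is no, this gives $F\ge\tau+2$.

Otherwise let $\sigma\in\{\pm1\}^h$ describe a cut with at least $m_0$ edges. Choose $b_i\in\{0,1\}$ with $(-1)^{b_1+\dots+b_i}=\sigma_i$ for all $i$, and put $\theta_0=\pi\sum_ib_iD^{-i}$. As $D$ is odd, $D^i\theta_0$ lies within $\pi/(D-1)$ of a multiple of $\pi$ whose cosine is $\sigma_i$.

Round $\theta_0$ to a nearest multiple $\theta^*$ of $2\pi/(2^L-1)$. This moves $D^i\theta_0$ by at most $\pi/D$. Hence $|\cos(D^i\theta^*)-\sigma_i|\le10/D$, and

$$
F(\theta^*)\le2(m-2m_0)+40m/D\le\tau .\qquad ■
$$

For $0\le l\le L$ let

$$
O_l=\{\nu\bmod 2^l:\ \nu\in\mathcal F\cup\{0\}\}\subseteq\{0,\dots,2^l-1\}.
$$

Thus $O_0=\{0\}$ and $O_L=\mathcal F\cup\{0\}$. On *level* $l$ there is one group $(l,b)$ for each $b\in O_l\cup(O_l+D2^l)$. It consists of the core variables $\xi_u$ with $u=(l,b,a)$ and $0\le a<D$. The *label* of $u$ is $\ell(u)=b+a2^l$.

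The number $g$ of groups is at most $2(L+1)(2m+1)=O(hm\log D)$, and there are $k=gD$ core variables. We fix $D$ as the least odd integer $D\ge 20m$ with

$$
D\ge6g(4m+1)\qquad\text{and}\qquad D^\varepsilon\ge3g+7 . \tag{8}
$$

For fixed $\varepsilon$ it is polynomially bounded in $hm$. Finally, let

$$
\gamma=\frac{25D}{(3D+4)(4D-3)},\qquad\text{so that}\qquad 0<\gamma\le\frac3D\le\frac1{2g(4m+1)} .
$$

The norm system $\Sigma$ contains the guests and equations of Obs. 11. In addition it demands that there be an even function $c$ on the differences of labels with

$$
\xi_u^T\xi_v=\begin{cases}c(\ell(u)-\ell(v))&\text{if $u,v$ are in the same group,}\\ \gamma\,c(\ell(u)-\ell(v))&\text{otherwise,}\end{cases} \tag{9}
$$

$$
c(a2^L)=c(a)\quad(0\le a<D),\qquad\qquad \sum_{\nu\in\mathcal F}c(\nu)=\tau . \tag{10}
$$

Taking $u=v$ shows $c(0)=1$.

These demands can be expressed through Obs. 10. If $u,v$ are in the same group, put $P_{uv}=5\xi_u+5D\xi_v$ and $c_{uv}=\xi_u^T\xi_v$. Otherwise put $P_{uv}=(3D+4)\xi_u+(4D-3)\xi_v$ and $c_{uv}=\xi_u^T\xi_v/\gamma$. In both cases

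$$
\|P_{uv}\|^2=25(1+D^2)+50D\,c_{uv}.
$$

So (9) and the first part of (10) amount to $O(k^4)$ conditions of the form $\|P_{uv}\|=\|P_{u'v'}\|$. The second part of (10) says that $\xi_{(L,0,0)}$ is orthogonal to

$$
\sum_{\nu\in\mathcal F}\xi_{(L,\nu,0)}-\gamma\tau\,\xi_{(L,0,0)},
$$

which becomes an integer combination after multiplication by $(3D+4)(4D-3)$. The labels have polynomially many bits and only determine which equations are written down. All coefficients are polynomially bounded, so $\Sigma$ can be computed in polynomial time.

**Lemma 14** *The system $\Sigma$ is solvable, and the rational Gram matrix of a solution can be computed in polynomial time. If the answer is yes, then $r(\Sigma)\le3g+3$.*

**Proof.** Given an even function $c$ with $c(0)=1$ and (10), define a matrix $X$ by the right hand side of (9). By Obs. 10 and 11, $X$ is the core Gram matrix of a solution whenever $X\succeq\frac12X^\circ\succeq0$.

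First take $c(0)=1$, $c(\pm\nu)=\tau/(2m)$ for $\nu\in\mathcal F$, and $c=0$ elsewhere. As $D$ is odd, it does not divide $a2^l$ for $0<|a|<D$. Hence (10) holds and $X^\circ=\mathrm{Id}$. The labels within a group are distinct, so each row of $X$ has at most $g(4m+1)$ nonzero entries off the diagonal. Each has absolute value at most $\gamma$. By diagonal dominance $X\succeq\frac12\mathrm{Id}$, and $\Sigma$ is solvable.

In this solution each guest constructed in Section 4 has an explicit rational vector $\psi$ of inner products with the core. Complete the guests in mutually orthogonal directions. Two distinct guests then have inner product $\psi^TX^{-1}\psi'$, so the whole Gram matrix is rational and computable.

Now suppose the answer is yes. By Lemma 13 there is $\vartheta\in[0,1]$ with $\vartheta F(\theta^*)+(1-\vartheta)F(0)=\tau$. The function

$$
c(\nu)=\vartheta\cos\nu\theta^*+1-\vartheta
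$$

satisfies (10), because $2^L\theta^*\equiv\theta^*\pmod{2\pi}$. The matrix $C=(c(\ell(u)-\ell(v)))_{u,v}$ is positive semidefinite of rank at most three. Let $C^\circ$ be its block diagonal part. Then $X=(1-\gamma)C^\circ+\gamma C$ and $X^\circ=C^\circ$. Thus $X\succeq\frac12X^\circ\succeq0$, and $X$ has rank at most $3g+3$. ■

**Lemma 15** *If the answer is no, then $r(\Sigma)=k$.*

**Proof.** Suppose, for contradiction, that the core vectors of some solution are dependent. By (9), all groups on level $l$ have the Gram matrix

$$
\Theta_l=\big(c((a-a')2^l)\big)_{0\le a,a'<D}.
$$

By Obs. 11(i), some $\Theta_l$ is singular.

We first record a recurrence. Let $q=2^l$, and let $\lambda$ be a kernel vector of $\Theta_l$. Then $\sum_a\lambda_a\xi_{(l,0,a)}=0$. For $b\in O_l$ and $D\le j<2D$, the variable with index $(l,b+Dq,j-D)$ has label $b+jq$ and lies outside the group $(l,0)$. Taking the inner product with it and dividing by $\gamma$ gives

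$$
\sum_{a=0}^{D-1}\lambda_a\,c\big(b+(j-a)q\big)=0\qquad(b\in O_l,\ D\le j<2D). \tag{11}
$$

If $\lambda_0\ne0$, the first $D$ terms of the sequence $c(b+jq)$, $0\le j<2D$, thus determine the remaining ones.

*Step 1: $\Theta_0$ is singular.* Let $\Theta_l$ be singular with $l<L$, put $q=2^l$, and let $\mu$ represent $\Theta_l$. Then $c(jq)=\hat\mu(j)$ for $0\le j<D$. Choose $\lambda$ by Obs. 12(i), applied to $Y_1=\Theta_l$. The sequence $\hat\mu(j)$ obeys the same recurrence as $c(jq)$ does in (11) with $b=0$. So the two sequences agree for $0\le j<2D$. Hence $\Theta_{l+1}=Y_2$, which is singular by Obs. 12(ii). By induction $\Theta_L$ is singular, and $\Theta_L=\Theta_0$ by (10).

*Step 2: one measure accounts for all levels.* Now let $\mu$ represent $\Theta_0$. We show by induction on $l$ that

$$
c(b+a2^l)=\hat\mu(b+a2^l)\qquad(b\in O_l,\ 0\le a<D). \tag{12}
$$

For $l=0$ this is the choice of $\mu$. Assume (12) for some $l<L$ and put $q=2^l$. The case $b=0$ gives $\Theta_l=Y_q$, which is singular by Step 1 and Obs. 12(ii). With $\lambda$ from Obs. 12(i), both $c$ and $\hat\mu$ satisfy (11). Therefore

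$$
c(b+jq)=\hat\mu(b+jq)\qquad(b\in O_l,\ 0\le j<2D).
$$

Every $b'\in O_{l+1}$ equals $b$ or $b+q$ for some $b\in O_l$. For $0\le a<D$ we thus have $b'+a2^{l+1}=b+jq$ with $0\le j\le 2D-1$. This proves (12) for $l+1$.

Taking $l=L$ and $a=0$ in (12) gives $c(\nu)=\hat\mu(\nu)$ for all $\nu\in\mathcal F$. By (10) we get $\int F\,d\mu=\tau$, which contradicts Lemma 13. ■

**Proof of Theorem 2.** Apply Theorem 5 to $\Sigma$ and to the rational solution of Lemma 14. This yields $G$ and all the additional data in polynomial time, with $tw(G)=k+3$. If the answer is yes, Lemma 14 and (8) give

$$
d(G)\le3g+7\le D^\varepsilon\le tw(G)^\varepsilon .
$$

If the answer is no, Lemma 15 gives $d(G)=k+4=tw(G)+1$. ■

**Remark 16** *The second condition in (8) was used only in the last estimate. For large instances we may instead take an odd $D$ of order $2^{\sqrt{h+m}}$. The graph then has size $2^{O(\sqrt{h+m})}$, and $3g+7=O(\log^5D)$. Consequently, a polynomial algorithm separating $d(G)\le(\log_2tw(G))^6$ from $d(G)=tw(G)+1$ for large tree-width would solve Max-Cut in time $2^{O(\sqrt{h+m})}$.*

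*We do not know whether $tw(G)^\varepsilon$ in Theorem 2 can be replaced by a constant. The graphs constructed here contain large subdivided cliques, so the theorem makes no assertion about fixed tree-width or about other proper minor-closed classes.*
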